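# The Price of Responsibility in Neural Networks with Unordered Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Any rule that writes a set of $n$ points of $\mathbb R^d$, $d\ge2$, to $n$ ordered output units must jump. Earlier work shows that such jumps exist and are uncountably many, but not what they cost. We measure their cost as the factor by which the best rule inflates the average variation of the targets, under the least favourable data distribution. We find its exact order: $n$ for sorting rules, $\log n$ for unrestricted rules in every fixed dimension, and $\log^2 n$ for unrestricted rules in high-dimensional $\ell_1$.

## 1 Introduction

The *responsibility problem* (Zhang et al., 2020) arises when a network with ordered outputs predicts a set. Each output unit must take one element, and no assignment of elements to units varies continuously with the set. This observation has motivated dedicated set decoders (Zhang et al., 2019) and general impossibility theorems for canonicalisation (Dym et al., 2024). Hayes et al. (2023) divided assignments into sorting and non-sorting maps, and showed that both kinds have uncountably many discontinuities. These results do not say how much harder a regression problem becomes once its targets are ordered, or which assignment one should use.

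The closest quantitative results come from other areas. When all elements are equidistant, replacing one of them requires $O(\log n)$ reassignments in expectation (Berger et al., 2022). Li et al. (2023), sharpening Kuszmaul (2023), showed that this is optimal. In $\mathbb R^d$, Li & Anantharam (2019) couple single samples from many distributions, with a loss that depends on the aspect ratio. Embeddings of the matching distance into $L_1$ (Khot & Naor, 2006; Gartland et al., 2026) may use arbitrary coordinates, whereas an output layer must list the points themselves, each exactly once. For $n=2$, our question resembles the lifting of line fields of bounded variation (Ignat & Lamy, 2019).

We show that the two classes of Hayes et al. differ exponentially. Sorting can inflate the variation of the targets by a factor of order $n$, even when the total order is fitted to the data. In fixed dimension, a non-sorting map inflates it by only $O(\log n)$, and this is optimal. Once the dimension reaches order $\log n$, the optimal factor becomes $\log^2 n$. The upper bounds hold for every data distribution, however closely the points are spaced.

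The unavoidable average cost of an ordered output layer is therefore polylogarithmic. The common practice of sorting the targets, whether lexicographically, along a space-filling curve or by a learned score of each element, can cost far more.

## 2 The Price of Responsibility

Let $n,d\ge2$ and let $\Theta$ be the collection of $n$-element subsets of $\mathbb R^d$. Let $\mathcal F$ consist of all maps $f\colon\Theta\to\mathbb R^{n\times d}$ whose rows $f_1(\theta),\dots,f_n(\theta)$ list the elements of $\theta$. We call the row indices *units*.

We write $\|\cdot\|$ for the entrywise $\ell_1$ norm of a vector or matrix. Sets are compared by the matching, or Hungarian, distance
$$
W(\theta,\theta')=\min_{\pi\colon\theta\to\theta'\text{ bijective}}\ \sum_{x\in\theta}\|x-\pi(x)\|,
$$
which also applies to multisets. Logarithms are natural, $H_m=\sum_{i\le m}1/i$, and $c,C$ denote positive absolute constants that may change between lines.

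**Definition 1.** A map $f\in\mathcal F$ is *sorting* if there is a total order on $\mathbb R^d$ in which the rows of every $f(\theta)$ increase. The order need not respect the linear structure.

The ratio of $\|f(\theta)-f(\theta')\|$ to $W(\theta,\theta')$ is at least $1$, and it is unbounded near a discontinuity. We therefore compare averages.

**Definition 2.** The *price of responsibility* $\rho(n,d)$ is the least $D$ such that, for every finitely supported distribution $\mu$ on $\Theta\times\Theta$, some $f\in\mathcal F$ satisfies
$$
\mathbb E_\mu\|f(\theta)-f(\theta')\|\le D\;\mathbb E_\mu W(\theta,\theta').
$$
Requiring $f$ to be sorting defines $\rho_{\rm sort}(n,d)$.

For example, $\mu$ may record the targets of neighbouring inputs. The two averages are then the total variation of the regression target after and before ordering. We start with a basic property (proof in Appendix A).

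**Lemma 1.** *The price $\rho(n,d)$ is nondecreasing in $n$ and in $d$.*

The remaining lemmas are proved in Appendix A.1. The first settles the sorting case.

**Lemma 2.** $(n-1)/9\le\rho_{\rm sort}(n,d)\le 2n-1$.

For the non-sorting case we use two random hierarchical constructions. One passes units down from large cells to small ones. The other merges lists upward from small cells to large ones.

**Lemma 3.** $\rho(n,d)\le C\,d^3\log^2 d\,\log n$.

**Lemma 4.** $\rho(n,d)\le C\log^2 n$.

The first of these has the right dependence on $n$ already in the plane. The following bound is closely related to the logarithmic non-embeddability theorem of Gartland et al. (2026), but has a short direct proof.

**Lemma 5.** $\rho(n,2)\ge c\log n$.

To match Lemma 4, we recall an inequality of Talagrand (1994).

**Theorem 1.** *Let $\varphi\colon\{0,1\}^N\to\{0,1\}$, and let $I_i$ be the probability that flipping bit $i$ of a uniform input changes $\varphi$. Then $\operatorname{Var}\varphi\le C\sum_i I_i/\log(e/I_i)$, where terms with $I_i=0$ are omitted.*

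It supplies one logarithm. A second comes from the requirement that every element occupy exactly one unit, and we show that the two multiply.

**Lemma 6.** *If $n$ is a perfect square and $d\ge48\log n$, then $\rho(n,d)\ge c\log^2 n$.*

Together these give our main result.

**Theorem 2.** *For all $n,d\ge2$, the price $\rho_{\rm sort}(n,d)$ has order $n$, while*
$$
c\left(\log n+\min\{d,\log n\}^2\right)\le\rho(n,d)\le C\log n\cdot\min\{d^3\log^2d,\ \log n\}.
$$
*In particular, $\rho(n,d)$ has order $\log n$ for every fixed $d$, and order $\log^2n$ uniformly for $d\ge\log n$.*

*Proof.* Lemma 2 gives the claim about sorting, and Lemmas 3 and 4 give the upper bound. Lemmas 1 and 5 give $\rho\ge c\log n$. If $\min\{d,\log n\}$ exceeds a suitable constant, apply Lemma 6 to the largest square $n'\le\min\{n,e^{d/48}\}$ and use Lemma 1. Otherwise $\rho\ge1$ suffices. ∎

For fixed $d$ all norms are equivalent, so the orders $n$ and $\log n$ also hold for Euclidean distances between points. The theorem further bounds the loss of continuous predictors (proof in Appendix A.1).

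**Corollary 1.** *Let $g\colon[0,1]^k\to\Theta$ satisfy $W(g(z),g(z'))\le\|z-z'\|_\infty$. For every $N\ge1$ there is a continuous $F\colon[0,1]^k\to\mathbb R^{n\times d}$, piecewise linear on the standard triangulation of the grid of mesh $1/N$, such that*
$$
\int_{[0,1]^k}W(F(z),g(z))\,dz\le\frac{1+k\,\rho(n,d)}{N}.
$$

Such an $F$ is a feed-forward ReLU network (Arora et al., 2018). The usual interpolation rate $1/N$ for ordered Lipschitz targets thus holds in the mean for unordered targets, up to a factor $O(k\log^2 n)$.

## 3 Conclusion

We have determined the order of the average cost of the responsibility problem for sorting maps, and for general maps in fixed and in high dimension. The sharp dependence on $d$ between these regimes remains open, as does the high-dimensional Euclidean case. Our results concern what an ordered output layer can represent. Whether training with a matching loss finds assignments of comparable quality is a separate question.

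## A Proofs

**Lemma 1.** *The price $\rho(n,d)$ is nondecreasing in $n$ and in $d$.*

*Proof.* For $d$, append a zero coordinate. For $n$, take a distribution $\mu$ on pairs of $n$-element sets and add a distant point $z$ to every set. This does not increase $W$. Choose $f$ for the enlarged distribution with factor $\rho(n+1,d)$, which is finite by Lemma 2.

If $z$ is sufficiently distant, it occupies the same row in both members of each pair in the support, since a single exception would exceed the bound. Deleting the row of $z$ gives a map for $\mu$ with the same factor. ∎

### A.1 Main Proofs

For the upper bounds, translate and scale so that all points in the support of $\mu$ lie in $Q=(0,1/d)^d$. A *move of length $\delta$* replaces $\theta=P\cup\{x\}$ by $\theta'=P\cup\{x'\}$, where the segment $[x,x']\subset Q$ is parallel to an axis, has length $\delta$ and avoids $P$.

Any two $n$-element subsets of $Q$ are joined by moves whose total length is arbitrarily close to their distance $W$. To see this, use tiny moves to make the $2n$ points pairwise distinct in both their first and their second coordinates. Then follow an optimal matching, one point and one coordinate at a time. No collision occurs, because each move fixes at least one of those two coordinates.

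It therefore suffices to construct a random $f$ on the $n$-element subsets of $Q$ such that
$$
\mathbb E\|f(\theta)-f(\theta')\|\le D\delta\quad\text{for every move of length }\delta. \tag{1}
$$
The triangle inequality extends (1) to all pairs, with $W$ in place of $\delta$. Averaging over $\mu$ then yields a deterministic $f$ as in Definition 2.

A *random cut* is the function $x\mapsto\mathbf 1[x_i\ge s]$, with $i$ uniform in $\{1,\dots,d\}$ and $s$ uniform in $(0,1/d)$. It separates $x,y\in Q$ with probability $\|x-y\|$. An independent sequence of cuts gives each point a binary *code*, and almost surely distinct points have distinct codes.

**Lemma 2.** $(n-1)/9\le\rho_{\rm sort}(n,d)\le 2n-1$.

*Proof.* Let $f$ be sorting, and let $y^1,\dots,y^s$ be the elements of $P$ that lie between $x$ and $x'$ in its order, listed from $x$ towards $x'$. Each shifts by one row when $x$ is replaced by $x'$. Hence
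$$
\|f(P\cup\{x\})-f(P\cup\{x'\})\|=\text{the length of the path }x,y^1,\dots,y^s,x'. \tag{2}
$$

For the upper bound, order the points lexicographically by their codes. A point $y$ can lie between $x$ and $x'$ only if the first cut that splits $\{x,x',y\}$ separates $x$ from $x'$. This has probability at most $\delta/\|x-y\|$. The length in (2) is at most $\delta+2\sum_i\|x-y^i\|$, so (1) holds with $D=2n-1$.

For the lower bound we work in $\mathbb Z^2$. Put two tokens at opposite corners of $[0,r]^2$ and advance them alternately, by unit steps, clockwise around its boundary. After $4r$ steps they have exchanged places, and each of the four directions has been used $r$ times. Record a step as $(x,x+e,y)$, where $y$ is the stationary token. Then $r-1\le\|x-y\|\le2r$. The order of the tokens is reversed at the end. Thus, for every total order and every translate of this walk, some step has $y$ between $x$ and $x+e$.

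Let $r_j=4^j$ for $1\le j<n$. Choose $x$ uniformly in $\{1,\dots,R\}^2$ and $e$ uniformly among the four directions. For each $j$, choose uniformly a step in direction $e$ of the walk of size $r_j$, and translate it to the form $(x,x+e,y_j)$. The points $x,x+e,y_1,\dots,y_{n-1}$ are distinct. Let $\mu$ be the law of $(P\cup\{x\},P\cup\{x+e\})$ with $P=\{y_1,\dots,y_{n-1}\}$, so that $W=1$.

Compare $(x,x+e,y_j)$ with a uniform step of the $j$th walk translated by a uniform element of $\{1,\dots,R\}^2$. The total variation distance between their laws tends to $0$ as $R\to\infty$. So for large $R$ and every total order, the event $E_j$ that $y_j$ lies between $x$ and $x+e$ has probability at least $1/(5r_j)$. The length in (2) is at least
$$
\max_j\,(r_j-1)\mathbf 1_{E_j}\ \ge\ \tfrac34\max_j r_j\mathbf 1_{E_j}\ \ge\ \tfrac9{16}\sum_j r_j\mathbf 1_{E_j}.
$$
Its expectation is at least $9(n-1)/80\ge(n-1)/9$. ∎

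Lemma 3 needs a stable way to share units among $b$ bins with prescribed capacities $k_u$. Give every pair of a unit $w$ and a bin $u$ an independent exponential clock of rate $1$. When the clock rings, put $w$ in $u$ if $w$ is still free and $u$ is not full. We call this the *splitting rule*.

**Lemma 7.** *Let $S$ be a set of $K=\sum_uk_u$ units, split into parts $S_u$. Add one unit, increase the capacity of bin $a$ by one, and let $S'_u$ be the new parts, using the same clocks. Put $m_u=|S_u\setminus S_u'|$ and $h=H_b$. Then $m_a\le1$, every $m_u\le2$, and $\mathbb E\sum_um_u\le2h$. Moreover, for any bin $a'$, possibly equal to $a$,*
$$
\mathbb E\sum_{u\notin\{a,a'\}}m_u\le\frac{24hK'}{K+1},\qquad\text{where }K'=\sum_{u\notin\{a,a'\}}k_u .
$$

*Proof.* Assume $K\ge1$. Consider the intermediate run with the extra unit but the old capacities. We compare it in turn with each of the two runs in the statement, called the *base* run. Let $\tau_u$ be the time at which bin $u$ fills in the base run, with $\tau_u=0$ for capacity zero.

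The discrepancy is carried by one *travelling* unit at a time. In the first comparison, the extra unit starts travelling at time $0$. In the second, the last unit accepted by $a$ is refused and starts travelling at time $\tau_a$. If the traveller enters a bin $u$, necessarily before $\tau_u$, then the unit that $u$ would have accepted at time $\tau_u$ is refused and becomes the traveller. Nothing else changes.

The bins entered form a chain with increasing filling times, and $a$ is not in the second chain. The number $m_u$ is at most the number of chains containing $u$. This proves the deterministic bounds.

Condition on the base history, meaning all its assignments and their times. The unused clocks remain independent. The clock of $(w,u)$ is conditioned only to ring after $w$ is assigned or $u$ fills, whichever comes first. A traveller therefore enters each open bin at rate $1$.

Suppose $q$ bins are open when a traveller starts. Its probability $p_i$ of entering the $i$th of them to fill is nondecreasing in $i$, and $\sum_ip_i\le1$. By induction on $q$ and Chebyshev's sum inequality, the expected number of further entries is at most
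$$
\sum_{i=1}^qp_i(1+H_{q-i})\le1+\frac1q\sum_{i=0}^{q-1}H_i=H_q .
$$
Each chain thus has conditional expected length at most $h$.

Call the bins outside $\{a,a'\}$ *minor*. Let $K_0\in\{K,K+1\}$ be the number of units in the base run, and let $\tau$ be the time of its $\lceil K_0/2\rceil$th assignment. Given the history, a minor bin $u$ is entered before $\tau$ with probability at most $\min(\tau_u,\tau)$. Until time $\min(\tau_u,\tau)$ the base run fills $u$ at rate at least $K_0/2$, so $\mathbb E\min(\tau_u,\tau)\le2k_u/K_0$.

While some minor bin is open, each base assignment goes to a minor bin with probability at least $1/3$. The expected number of assignments in this period is therefore at most $3K'$. By Markov's inequality, a minor bin remains open after $\tau$ with probability at most $6K'/K_0$. This event is determined by the history. Hence the chain contains at most $(2+6h)K'/K_0\le8hK'/K_0$ minor bins in expectation. Summing over the two chains completes the proof. ∎

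**Lemma 3.** $\rho(n,d)\le C\,d^3\log^2 d\,\log n$.

*Proof.* Choose an integer $L=O(d\log d)$ with $L\ge2+8h$, where $h=H_{L^d}\le1+d\log L$. Put $r_j=L^{-j}$. The root cell is $[0,1)^d-s$, with $s$ uniform in $[0,1/L)^d$, and it contains $Q$. Each cell of level $j$ is divided into $L^d$ half-open children of side $r_{j+1}$.

For a cell $v$, a finite set $P\subset v$ and a set $S\subset\mathbb N$ of $|P|$ units, define a bijection $g_v(S,P)\colon S\to P$ as follows. If $|P|\le1$ there is no choice. Otherwise split $S$ among the children $u$ with capacities $|P\cap u|$, and recurse. Different cells use independent clocks. Set $f(\theta)=g_{\rm root}(\{1,\dots,n\},\theta)$.

*A recursion for insertions.* Fix the grid and a finite set $P$. To *park at $x$* means to extend a bijection by giving the value $x$ to all units outside its domain. The distance between two such extensions is the sum, over all units, of the distances between their values. For $x\in v\setminus P$ and $w\notin S$, let $J_v(x)$ be the expected distance between
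$$
g_v(S,P\cap v)\quad\text{and}\quad g_v(S\cup\{w\},(P\cap v)\cup\{x\}),
$$
parked at $x$. By symmetry it does not depend on $S$ or $w$.

Exchanging one unit of $S$ for a new one, with parking at any point $x$, has expected cost at most $2(J_v(z)+\|z-x\|)$ for every $z\in v\setminus P$. Indeed, insert the new unit together with $z$, and then remove the old unit together with $z$. Changing the parking place from $z$ to $x$ affects only these two units.

Let $a$ be the child of $v$ containing $x$, and choose $z_u\in u\setminus P$ in each other child. In the notation of Lemma 7, child $u$ undergoes $m_u$ exchanges, and $a$ also undergoes one insertion. The clocks within the children are independent of the split. The triangle inequality through $x$ gives
$$
J_v(x)\le\mathbb E\Big[(2m_a+1)J_a(x)+\sum_{u\ne a}2m_u\big(J_u(z_u)+\|z_u-x\|\big)\Big]. \tag{3}
$$

We claim that $J_v(x)\le8hd\,r_j$ for every cell $v$ of level $j$. If $|P\cap v|\le1$, then $J_v(x)\le2dr_j$, and this covers all sufficiently deep cells. Inducting upward, (3) gives
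$$
J_v(x)\le(1+4h)\,8hd\,r_{j+1}+4hd\,r_j\le8hd\,r_j .
$$

It follows that $J_u(z_u)+\|z_u-x\|\le2dr_j$ in (3). Write $N(U)=1+|P\cap U|$ for any region $U$. The last part of Lemma 7, with $a'=a$, yields
$$
J_v(x)\le3J_a(x)+96hd\,r_j\Big(1-\frac{N(a)}{N(v)}\Big). \tag{4}
$$
If $x'\notin P$ lies in another child $a'$, we may instead take $z_{a'}=x'$ and obtain
$$
J_v(x)\le3J_a(x)+4J_{a'}(x')+4\|x-x'\|+96hd\,r_j\Big(1-\frac{N(a\cup a')}{N(v)}\Big). \tag{5}
$$

*Averaging over the grid.* Consider a move, say $x'=x+\delta e_1$. Choose $j^*\ge1$ so that $dr_{j^*}$ is smaller than the distance from $[x,x']$ to $P$. By subdividing the move, assume $\delta<r_{j^*}$.

If $x$ and $x'$ share a cell of level $j^*$, the move costs exactly $\delta$. Otherwise let $v$, of level $j<j^*$, be their deepest common cell. It receives the same units for $\theta$ and $\theta'$, and nothing outside it changes. Given the grid, the expected cost is thus at most $J_v(x)+J_v(x')+\delta$.

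This case requires the event $E_j$ that a hyperplane of the level-$(j+1)$ grid separates $x$ from $x'$, which has probability $\delta/r_{j+1}$. Given $E_j$, the first coordinate $y$ of that hyperplane is uniform in $(x_1,x_1']$ and independent of $s_2,\dots,s_d$. In particular, the conditional law of $\omega=(y,s_2,\dots,s_d)$ does not depend on $j$.

Let $B_m$ be the level-$m$ cell of $(x_2,\dots,x_d)$ in the last $d-1$ coordinates, and define
$$
U_m=[y-r_m,y)\times B_m,\qquad U'_m=[y,y+r_m)\times B_m .
$$
These boxes depend only on $\omega$. For $j<m\le j^*$ they are the cells of $x$ and $x'$, and $v\subset U_j\cup U'_j$. Let $\eta_m(\omega)$ be the sum of $1-N(V_{m+1})/N(V_m)$ over the three decreasing sequences $V_m=U_m$, $U'_m$ and $U_m\cup U'_m$. Since $1-t\le\log(1/t)$, these terms telescope, as in Fakcharoenphol et al. (2004):
$$
\sum_m\eta_m\le3\log n .
$$

Apply (5) at $v$ to both $x$ and $x'$. Then apply (4) down to level $j^*$, where the cells miss $P$ and $J$ vanishes. The cost is at most $9\delta+Chd\sum_{m\ge j}3^{m-j}r_m\eta_m$. Therefore
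$$
\mathbb E\|f(\theta)-f(\theta')\|\le9\delta+ChdL\,\delta\sum_m\mathbb E_\omega[\eta_m]\sum_{j\le m}(3/L)^{m-j}\le ChdL\,\delta\log n .
$$
Both $h$ and $L$ are $O(d\log d)$, which proves (1) with the required $D$. ∎

Lemma 4 rests on two intermediate results. The first concerns the random-permutation rule of Berger et al. (2022). Each position $1,2,\dots$ gives independent uniform scores to the members of a countable set of labels. A finite set $T$ of labels is listed by letting the positions, in order, take their best remaining label. Call the resulting list $\sigma(T)$.

**Lemma 8.** *Let $|T|=k$ and $\alpha\notin T$. Each $t\in T$ has different positions in $\sigma(T)$ and $\sigma(T\cup\{\alpha\})$ with probability at most $H_{k+1}/(k+1)$.*

*Proof.* Before position $i\le k$ chooses, the labels remaining in the second run are those remaining in the first, plus one. The choices differ with probability $1/(k-i+2)$. Thus $H_{k+1}-1$ labels of $T$ are displaced in expectation. By symmetry, each is displaced with probability $(H_{k+1}-1)/k\le H_{k+1}/(k+1)$. ∎

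The second concerns the average distance within a cell, which Chen et al. (2022) use in place of its diameter.

**Lemma 9.** *Let $P\subset Q$ be finite and $x\in Q\setminus P$. Let $X_t$ consist of the points of $P\cup\{x\}$ not separated from $x$ by the first $t$ random cuts, and put*
$$
a_t(x)=\frac1{|X_t|}\sum_{y\in X_t}\|y-x\|,\qquad A_t(P)=\mathbb E\,a_t(x).
$$
*Then $A_0(P)\le1$, and $(t-s)A_t(P)\le\mathbb E\log|X_s|-\mathbb E\log|X_t|$ for $0\le s<t$.*

*Proof.* The first claim holds because $Q$ has diameter $1$. For the second, Jensen's inequality gives
$$
(t-s)a_t(x)\le\log\frac{|X_s|}{|X_t|}+\log\Big(\frac1{|X_s|}\sum_{y\in X_s}\mathbf 1[y\in X_t]\,e^{(t-s)\|y-x\|}\Big).
$$
Given $X_s$, each $y\in X_s$ survives with probability $(1-\|y-x\|)^{t-s}$. The argument of the last logarithm therefore has mean at most $1$, and so that logarithm has mean at most $0$. ∎

**Lemma 4.** $\rho(n,d)\le C\log^2 n$.

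*Proof.* Put $t_j=2^j-1$. A cell of level $j$ now consists of the points of $Q$ whose codes have a given prefix of length $t_j$. Give each such prefix an independent copy of $\sigma$, independent also of the cuts.

We list $\theta\cap v$ recursively. If it has at most one element there is no choice. Otherwise, list the part in each child $u$, give its $r$th element the label $(u,r)$, and order these labels using the copy of $\sigma$ belonging to $v$. The list at the root is $f(\theta)$.

Fix the cuts and a set $P$ of $n-1$ points. For $x\in v\setminus P$, let $J_v(x)$ now be the expected distance between the list of $(P\cap v)\cup\{x\}$ and the list of $P\cap v$ with $x$ appended. Suppose $v$ has level $j$ and $u$ is its child containing $x$. Inserting $x$ adds exactly one label at $v$, namely $\alpha=(u,|P\cap u|+1)$. We pass between the two lists in two steps.

First reorder the labels, keeping the old labels attached to their old points and attaching $\alpha$ to $x$. By the triangle inequality through $x$, this costs at most twice the sum of $\|y-x\|$ over the displaced points $y\in P\cap v$. The labelling is independent of the copy of $\sigma$ at $v$, so Lemma 8 bounds the expected cost by $2H_n\,a_{t_j}(x)$. Then update the points attached to the labels of $u$, at expected cost $J_u(x)$. Since $J$ vanishes on cells that miss $P$,
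$$
J_v(x)\le2H_n\sum_{i\ge j}a_{t_i}(x).
$$

For a move from $x$ to $x'$, let $v$ be their deepest common cell. The label sets above $v$ do not change. So $\|f(\theta)-f(\theta')\|$ equals the distance between the two lists at $v$, whose expectation given the cuts is at most $J_v(x)+J_v(x')+\delta$. Let $E_i$ be the event that one of the first $t_{i+1}$ cuts separates $x$ from $x'$. We obtain
$$
\mathbb E\|f(\theta)-f(\theta')\|\le\delta+2H_n\sum_{i\ge0}\mathbb E\big[\mathbf 1_{E_i}\big(a_{t_i}(x)+a_{t_i}(x')\big)\big]. \tag{6}
$$

Take a union bound over the index of the separating cut. If that index exceeds $t_i$, the cut is independent of $a_{t_i}(x)$. Otherwise, conditioning on the cut leaves $t_i-1$ independent cuts and replaces $P$ by its part $P'$ on the side of $x$. The law of $P'$ depends on neither the index nor $i$. Hence
$$
\sum_{i\ge0}\mathbb E[\mathbf 1_{E_i}a_{t_i}(x)]\le\delta\sum_{i\ge0}2^iA_{t_i}(P)+\delta\,\mathbb E_{P'}\sum_{i\ge1}t_iA_{t_i-1}(P').
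$$
In each sum on the right the first term is at most $1$. Since $t_i-t_{i-1}=2^{i-1}$, Lemma 9 bounds the remaining terms by a telescoping sum of value at most $2\log n$. The same argument applies to $x'$. Thus (6) gives (1) with $D=1+8H_n(1+2\log n)$. ∎

**Lemma 5.** $\rho(n,2)\ge c\log n$.

*Proof.* By Lemma 1 and $\rho\ge1$, we may assume $n=m^2-1$ with $m$ large. Let $G=\{1,\dots,m\}^2$, and let $\mu$ be the law of $(G\setminus\{p\},G\setminus\{q\})$ for a uniform grid edge $pq$. Then $W=1$. Given $f\in\mathcal F$, put
$$
g_w(p)=f_w(G\setminus\{p\}),\qquad V_w=\sum_{pq}\|g_w(p)-g_w(q)\|.
$$
There are fewer than $2m^2$ edges, so it suffices to prove $\sum_wV_w\ge cm^2\log m$.

Let $|z|$ be the graph distance from $z$ to $0$ in the torus $\mathbb Z_m^2$. Put $\psi(z)=\log(1+|z|)$ and $\Psi=\sum_{z\in\mathbb Z_m^2}\psi(z)$, so that $\Psi\ge cm^2\log m$. For each $p$ we have $\sum_w\psi(g_w(p)-p)=\Psi$, because $\psi(0)=0$. Let $z_w\in G$ be a coordinatewise median of $g_w$. For each $w$ we have $\sum_p\psi(z_w-p)=\Psi$. There are $m^2$ positions but only $m^2-1$ units, and so
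$$
\Psi=\sum_w\sum_p\big[\psi(g_w(p)-p)-\psi(z_w-p)\big]\le\sum_w\sum_p\frac{\|g_w(p)-z_w\|}{1+|z_w-p|}. \tag{7}
$$

Fix $w$. For each coordinate, each sign and each integer $t\ge0$, consider the set $A\subset G$ on which that signed coordinate of $g_w-z_w$ exceeds $t$. These sets satisfy
$$
|A|\le m^2/2,\qquad\sum_A\mathbf 1_A(p)=\|g_w(p)-z_w\|,\qquad\sum_A|\partial A|=V_w,
$$
where $\partial A$ is the edge boundary in $G$. For $|A|\le m^2/2$, the grid isoperimetric inequality gives $|\partial A|\ge\sqrt{|A|}$ (Bollobás & Leader, 1991). At most $4s$ points lie at distance $s\ge1$ from $z_w$, so
$$
\sum_{p\in A}\frac1{1+|z_w-p|}\le C\sqrt{|A|}\le C|\partial A|.
$$
The right side of (7) is therefore at most $C\sum_wV_w$. ∎

For Lemma 6 we first count reassignments when whole blocks of elements are replaced. For blocks of size one, a logarithmic bound is due to Li et al. (2023). We need it for large blocks, and prove it by a planar colouring argument.

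Let $n=Mk$ with $M\ge14$, and arrange $3M$ disjoint blocks of $k$ points in three stacks of height $M$. Put $T=\{p\in\mathbb Z_{\ge0}^3:p_1+p_2+p_3=M\}$. For $p\in T$, let $\theta_p$ consist of the bottom $p_i$ blocks of each stack $i$. Call $p,q\in T$ *adjacent* if $p-q=e_i-e_j$ for some $i\ne j$.

**Lemma 10.** *For every $f\in\mathcal F$, the number of units with $f_w(\theta_p)\ne f_w(\theta_q)$, averaged over adjacent $p,q$, is at least $ck\log M$.*

*Proof.* Each unit $w$ colours $T$ by $p\mapsto f_w(\theta_p)$. Let $s\le M/14$ be a power of two. An *$s$-triangle* has vertices $p^i=o+se_i$, $i=1,2,3$, where the coordinates of $o\in\mathbb Z^3$ are at least $2s$ and sum to $M-s$. There are at least $M^2/8$ of them. Call a triangle *rainbow* for $w$ if its vertices receive three different colours.

*Every $s$-triangle is rainbow for at least $sk$ units.* Write $\theta_{p^i}=Z\cup Z_i$, where $Z,Z_1,Z_2,Z_3$ are disjoint and $|Z_i|=sk$. Put $g_i(w)=f_w(\theta_{p^i})$. Starting at any $w_1\in g_1^{-1}(Z_1)$, set $w_{t+1}=g_1^{-1}(g_2(w_t))$ for as long as $g_2(w_t)\in Z$. By injectivity this gives $sk$ disjoint finite sequences without repetitions. Each ends in $g_2^{-1}(Z_2)$, and $g_1\ne g_2$ along each.

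Suppose the triangle is rainbow for no unit of one such sequence. As $g_1(w_1)\in Z_1$, we have $g_3(w_1)\ne g_1(w_1)$, which forces $g_3(w_1)=g_2(w_1)$. If $g_3(w_t)=g_2(w_t)$, then $g_1(w_{t+1})=g_3(w_t)\ne g_3(w_{t+1})$, which forces $g_3(w_{t+1})=g_2(w_{t+1})$. At the last unit, $g_3$ takes a value in $Z_2$. This is impossible.

*Rainbow triangles force short runs of colour.* Let $\mathcal E$ consist of the vectors $e_i-e_j$, $2e_i-2e_j$ and $e_i+e_l-2e_j$, for $\{i,j,l\}=\{1,2,3\}$. Say that $p$ is *$s$-isolated along* $e\in\mathcal E$ if both points $p\pm se$ lie in $T$ and differ in colour from $p$.

Suppose a rainbow $s$-triangle has no $s$-isolated vertex. All points used below lie in $T$, by the condition on $o$. Looking along $e_i-e_j$ shows that $2p^i-p^j$ has the colour of $p^i$, for all $i\ne j$. Along $e_i+e_l-2e_j$, one neighbour of $p^i$ is $2p^j-p^l$, which has the colour of $p^j$. The other neighbour, $p^l+2s(e_i-e_j)$, must then have the colour of $p^i$. Exchanging $i$ and $j$ shows that $p^l-2s(e_i-e_j)$ has the colour of $p^j$. So $p^l$ is $s$-isolated along $2e_i-2e_j$, a contradiction.

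*Summing over scales.* Fix $w$, and let $\Delta_w$ be the number of adjacent pairs of different colours. For $e\in\mathcal E$, partition $T$ into maximal monochromatic progressions of step $e$, called runs. A step $e$ consists of at most two adjacent steps within $T$, so at most $C\Delta_w$ runs end in a change of colour.

A point that is $s$-isolated along $e$ belongs to such a run, of length $\ell<2s$. Give the point weight $1/s$ for each such $s$. The total weight of a run is then at most $\ell\sum_{s>\ell/2}1/s\le4$, where $s$ ranges over powers of two. Each point is a vertex of at most three $s$-triangles, so
$$
\sum_s\frac1s\,\#\{s\text{-triangles rainbow for }w\}\le C\Delta_w .
$$
After summing over $w$, each of the at least $c\log M$ scales contributes at least $kM^2/8$ on the left. There are at most $3M^2$ adjacent pairs, and the lemma follows. ∎

We now pass from replacing a block to flipping one bit. The use of influence inequalities under a symmetry to prove metric lower bounds follows Khot & Naor (2006).

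**Lemma 6.** *If $n$ is a perfect square and $d\ge48\log n$, then $\rho(n,d)\ge c\log^2 n$.*

*Proof.* We may assume that $n$ is large. Put $M=k=\sqrt n$. Fix $f\in\mathcal F$ and extend it to multisets by listing each in an arbitrary fixed way. Let $B$ consist of $n-k$ uniform points of $\{0,1\}^d$, and let $A$ and $A'$ each consist of $k$ more, all independent.

Fill the blocks of Lemma 10 with independent uniform points of $\{0,1\}^d$. They are all distinct with probability at least $1/2$, and every adjacent pair $(\theta_p,\theta_q)$ has the law of $(B\cup A,B\cup A')$. Hence
$$
\mathbb E\,\#\{w:f_w(B\cup A)\ne f_w(B\cup A')\}\ge ck\log n. \tag{8}
$$

Given $B$, define for each unit $w$ and each distinct point $y$ of $B$ the function
$$
\varphi_{w,y}(A)=\mathbf 1[f_w(B\cup A)=y]
$$
of $kd$ bits. At most $k$ units take a value outside $B$. The count in (8) is therefore at most $k+\sum_{w,y}\varphi_{w,y}(A)(1-\varphi_{w,y}(A'))$, and so
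$$
\mathbb E_B\sum_{w,y}\operatorname{Var}\varphi_{w,y}\ge ck\log n. \tag{9}
$$

Let $\varphi$ be one of these functions and let $I=\sum_iI_i$ be its total influence. Since $\varphi$ is invariant under permutations of the $k$ points of $A$, every $I_i$ is at most $I/k$. If $I\le\sqrt k$, Theorem 1 gives $I\ge c\log k\cdot\operatorname{Var}\varphi$. If $I>\sqrt k$, the same inequality holds because $\operatorname{Var}\varphi\le1$.

Obtain $A^*$ from $A$ by flipping one uniformly chosen bit, and put $Y=\sum_{w,y}|\varphi_{w,y}(A)-\varphi_{w,y}(A^*)|$. Given $B$, the mean of $Y$ is the sum of the total influences divided by $kd$. By (9),
$$
\mathbb E\,Y\ge\frac{c\log^2n}{d}.
$$

Let $\mathcal G$ be the event that the $n$ points of $B\cup A$ are pairwise at distance at least $d/4$. By Hoeffding's inequality it fails with probability at most $\frac12n^2e^{-d/8}$. Since $Y\le2n$ and $d\ge48\log n$, its complement contributes at most $e^{-d/16}\le16/d$ to $\mathbb E\,Y$. Thus $\mathbb E[Y\mid\mathcal G]\ge c\log^2n/d$.

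Let $\mu$ be the law of $(B\cup A,B\cup A^*)$ given $\mathcal G$. It does not depend on $f$, and it is supported on pairs in $\Theta$ with $W=1$. Each unit contributes at most $2$ to $Y$. A unit that contributes moves between a point of $B$ and a different point of $B\cup A\cup A^*$, and so travels at least $d/4-1\ge d/8$. Therefore
$$
\mathbb E_\mu\|f(\theta)-f(\theta')\|\ge\frac d{16}\,\mathbb E[Y\mid\mathcal G]\ge c\log^2n ,
$$
as required. ∎

**Corollary 1.** *For $g$ and $N$ as in Section 2, some continuous $F$, piecewise linear on the standard triangulation of mesh $1/N$, has mean Hungarian loss at most $(1+k\rho(n,d))/N$.*

*Proof.* The simplices of the triangulation have equal volume and $\ell_\infty$-diameter $1/N$. Number the vertices of each simplex $z_0,\dots,z_k$. Let $\mu$ be the law of $(g(z_0),g(z_i))$ for a uniform simplex and a uniform $i\in\{1,\dots,k\}$. Choose $f$ for $\mu$ as in Definition 2, and let $F$ interpolate $f\circ g$ linearly from the vertices. At any point $z$ of a simplex,
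$$
W(F(z),g(z))\le\|F(z)-F(z_0)\|+W(g(z_0),g(z))\le\sum_{i=1}^k\|f(g(z_i))-f(g(z_0))\|+\frac1N .
$$
Averaged over the simplices, the sum is at most $k\rho(n,d)/N$. ∎
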